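# A fourth-root convergence factor for the two-step matrix splitting method on nearly singular saddle point complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the two-step matrix splitting (TMS) method of Li and Wu can converge on a mixed linear complementarity problem with a nearly singular leading block. Let $A=A_0+\varepsilon I$ and $C=-B^T$, where $A_0$ is symmetric positive semidefinite, $D$ is symmetric positive definite, and $A_0,B,D$ are fixed. Apart from an explicit degenerate case, the best contraction factor over all splittings and all norms is $1-\Theta(\varepsilon^{1/2})$. The method itself can be faster. If $B\in\mathbb R^{n\times m}$ has rank $m$ and $n\ge 2m$, which can be arranged by adding free variables, then for small $\varepsilon$ an explicit, generally dense splitting converges globally with factor $1-c\,\varepsilon^{1/4}$. The same holds when the absolute value is smoothed. For the smoothed method, outside the degenerate case, no splitting improves the exponent $1/4$. Without smoothing we prove a weaker lower bound, which still excludes a factor independent of $\varepsilon$.

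*Keywords:* Mixed linear complementarity problem; matrix splitting; acceleration; lower bound

*AMS classification:* 65F10, 90C33

## 1 Introduction

The mixed linear complementarity problem MLCP$(A,B,C,D,a,b)$ asks for $x\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$Ax+By+a=0,\qquad w=b+Cx+Dy\ge0,\qquad y\ge0,\qquad w^Ty=0, \tag{1.1}$$

see [2]. Building on the modulus-based methods of [3, 4], Li and Wu [1] introduced the TMS method for (1.1). With $w^{(k)}=b+Cx^{(k)}+Dy^{(k)}$, it reads

$$\begin{cases}(\Omega+F_1)(y^{(k+1)}-y^{(k)})=\psi(w^{(k)}-\Omega y^{(k)})-w^{(k)}-\Omega y^{(k)},\\ F_2(x^{(k+1)}-x^{(k)})=-(Ax^{(k)}+By^{(k+1)}+a),\end{cases} \tag{1.2}$$

where $\psi(t)=|t|$. We call $(F_1,F_2,\Omega)$ a *splitting* if $\Omega$ is positive diagonal and $\Omega+F_1$, $F_2$ are nonsingular.

One motivation in [1] is that eliminating $x$ works badly when $A$ is close to singular, and improving the speed of (1.2) is left there as a problem. We therefore ask how the best possible speed depends on the distance of $A$ from singularity. As in the test problems of [1], we take $C=-B^T$ with $A$ and $D$ symmetric positive definite. More precisely, throughout the paper

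$$A=A_0+\varepsilon I,\quad 0<\varepsilon\le1,\qquad A_0=A_0^T\succeq0,\qquad D=D^T\succ0,\qquad C=-B^T, \tag{1.3}$$

where $A_0,B,D$ are fixed. Unspecified constants may depend on these three matrices only. Put

$$M=D-CA^{-1}B,\qquad q=b-CA^{-1}a,\qquad L=B^T\ker A_0 .$$

We call (1.3) *degenerate* if $L$ is spanned by a possibly empty set of coordinate vectors. In the nondegenerate case, the optimally diagonally scaled condition number of $M$ is of order $1/\varepsilon$ (Lemma 4.1).

For a positive definite problem with condition number $K$, the modulus method [5] with the optimal parameter [6] has factor $(\sqrt K-1)/(\sqrt K+1)$. The same square root governs the sharp results on Peaceman–Rachford splitting [7, 8] and on composite first-order methods [9]. Patrinos, Stella and Bemporad [10] accelerated Douglas–Rachford splitting by writing it as a gradient method, but their step size restriction again leads to $\sqrt K$. Zhang and White [11] found $K^{1/4}$ behaviour for GMRES-accelerated ADMM. Their problems have only equality constraints, so the underlying iteration is linear. We know of no earlier global fourth-root bound for a stationary splitting method with complementarity constraints. Nonstationary methods, such as interior point methods, are outside our comparison.

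We prove the following.

1. If $\operatorname{rank}B=m$ and $n\ge2m$, then for small $\varepsilon$ an explicit splitting converges with factor $1-c\varepsilon^{1/4}$, for all $a,b$ and all initial vectors (Theorem 3.1). The two restrictions can be met by adding free variables.
2. In the nondegenerate case, the best contraction factor over all splittings and norms is $1-\Theta(\varepsilon^{1/2})$. This limits every estimate of the kind proved in [1] (Theorem 4.1).
3. In the nondegenerate case, if $|t|$ is replaced by $\sqrt{t^2+\mu^2}$ with any $\mu>0$, every convergence factor $\rho$ satisfies $1-\rho=O(\varepsilon^{1/4})$. The first result also holds for this function, so the exponent is exact. For $|t|$ itself we prove only $1-\rho=O(\varepsilon^{1/(2n+2m)})$ (Theorem 4.2).

The main new step is Lemma 3.1. Up to a small perturbation, the modulus residual is the gradient of a convex function *evaluated at a nearby point*. Its proof uses the bound of Stewart [12] and Todd [13] on scaled projections; related condition measures are used for first-order linear programming in [14]. The recurrence that we embed in (1.2) is an inertial scheme with Hessian-driven damping [15]. The lower bound for the smoothed method is a matrix version of Tannenbaum's gain margin argument [16], which was applied to optimization methods in [17].

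Section 2 constructs the splitting and Section 3 proves its convergence. Section 4 contains the lower bounds and an example, and Section 5 concludes.

## 2 An accelerated two-step splitting

Norms are Euclidean unless stated otherwise. We call $\psi:\mathbb R^m\to\mathbb R^m$ *admissible* if it acts componentwise and each component is 1-Lipschitz.

The fixed points $z_*=(x_*,y_*)$ of (1.2) are given by $x_*=-A^{-1}(By_*+a)$ and

$$(\Omega+M)y_*+q=\psi\big((M-\Omega)y_*+q\big).$$

Set

$$N=\Omega^{-1/2}M\Omega^{-1/2},\qquad Q=(I+N)^{-1},\qquad U=I-2Q=(N-I)(N+I)^{-1}.$$

In the variable $\Omega^{-1/2}(\Omega+M)y_*$, this is the fixed point equation of a contraction with constant $\|U\|<1$. Hence $z_*$ exists and is unique. For $\psi=|\cdot|$ it solves (1.1).

We say that a splitting *converges with factor* $\rho\in(0,1)$ for $\psi$ if, for every $a,b$, there is $\Gamma$ such that the iterates $z^{(k)}=(x^{(k)},y^{(k)})$ satisfy

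$$\|z^{(k)}-z_*\|\le\Gamma\rho^k\|z^{(0)}-z_*\|\quad\text{for all } z^{(0)}\text{ and } k. \tag{2.1}$$

**Lemma 2.1** [12, 13] *For every subspace $E\subseteq\mathbb R^m$ there is a constant $\chi$ with the following property. If $t\in\mathbb R^m$, $\hat t\in E$, and $\Lambda(\hat t-t)\perp E$ for some positive diagonal $\Lambda$, then $\|\hat t-t\|\le\chi\operatorname{dist}(t,E)$.*

This restates the uniform boundedness of the projectors onto $E$ that are orthogonal in a diagonal inner product. Fix $\chi\ge1$ valid for both $L$ and $L^\perp$, and put $\kappa=\sqrt2\chi$. Let $P$ and $P'$ be the orthogonal projectors onto $L$ and $L^\perp$, and let $U_0=P-P'$. In Sections 2 and 3 we take

$$\Omega=\omega I,\qquad \omega=\varepsilon^{-1/2}.$$

**Lemma 2.2** *There are constants $c_1\in(0,1)$ and $\lambda\ge1$ such that, with $\theta=1-c_1\sqrt\varepsilon$ and $\eta=(1-\theta^2)/4$,*

$$\|U\|\le\theta,\qquad\|U-\theta U_0\|\le2\lambda\eta . \tag{2.2}$$

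**Proof.** Let $P_0$ be the orthogonal projector onto $\ker A_0$, and let $A_0^+$ be the pseudoinverse of $A_0$. Then

$$M=\varepsilon^{-1}M_1+M_0,\qquad M_1=B^TP_0B,\qquad D\preceq M_0\preceq D+B^TA_0^+B, \tag{2.3}$$

and $M_1$ has range $L$. Thus $N=\varepsilon^{-1/2}M_1+\varepsilon^{1/2}M_0$ has its spectrum in $[c_1\sqrt\varepsilon,1/(c_1\sqrt\varepsilon)]$ for a suitable $c_1$. This gives the first bound.

The resolvent identity gives $\|Q-(I+\varepsilon^{-1/2}M_1)^{-1}\|\le\sqrt\varepsilon\|M_0\|$. Diagonalizing $M_1$ gives $\|(I+\varepsilon^{-1/2}M_1)^{-1}-P'\|=O(\sqrt\varepsilon)$. Hence $\|U-\theta U_0\|=O(\sqrt\varepsilon)$, while $\eta\ge c_1\sqrt\varepsilon/4$. $\square$

Let $\varepsilon$ be so small that $\kappa\lambda\sqrt\eta\le1/4$, and define

$$\gamma=\frac1{160\kappa^2},\qquad\delta=\frac{\lambda\sqrt\eta}{\kappa},\qquad\tau=\frac{\delta}{648\lambda^2},\qquad\rho_0=(1+\tau)^{-1/2}.$$

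We shall use the relations

$$\kappa^2\delta\le\tfrac14,\qquad\delta^2=160\gamma\lambda^2\eta,\qquad\eta\le\tfrac\delta4,\qquad\lambda\eta\le\tfrac1{16}. \tag{2.4}$$

**Lemma 2.3** *There are symmetric matrices $R_1,R_2$, both functions of $Q$, with*

$$R_1+R_2=\delta I+(1+\gamma)Q,\qquad R_1R_2=\gamma Q,\qquad\|I-R_i\|\le1-2\tau .$$

**Proof.** Let $j$ be an eigenvalue of $Q=(I-U)/2$. By (2.2) and Weyl's inequality, either $\eta\le j\le3\lambda\eta$ or $1/2\le j\le1$. In the first case $\delta^2>4\gamma j$, and in the second $j^2>4\gamma j$. Hence $t^2-(\delta+(1+\gamma)j)t+\gamma j$ has two positive roots. They are at most $3/2$ and at least

$$\frac{\gamma j}{\delta+2j}\ge\frac{\gamma\eta}{2\delta}=\frac{\delta}{320\lambda^2}\ge2\tau .$$

Take the larger and the smaller root as the corresponding eigenvalues of $R_1$ and $R_2$. $\square$

**Method 2.1** Suppose that $\operatorname{rank}B=m$ and $n\ge2m$. Let $Y=A^{-1}B$, so that $CY$ is nonsingular. Choose $V_0\in\mathbb R^{n\times m}$ with orthonormal columns in $\ker C$, and put

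$$V=\omega Y(CY)^{-1}+V_0,\qquad\Pi_1=(CY)^{-1}C,\qquad\Pi_2=V_0^T(I-Y\Pi_1),$$

$$Z=I-N+(1+\gamma)UR_1^{-1},\qquad T=V\big[Z(\Pi_1-\omega(CY)^{-1}\Pi_2)+(I-R_2)\Pi_2\big].$$

Run (1.2) from any initial vector with

$$\Omega=\omega I,\qquad F_1=\omega(2R_1^{-1}-I),\qquad F_2=A(I-T)^{-1}.$$

Direct multiplication gives $\Pi_1Y=I$, $\Pi_2Y=0$, $\Pi_1V=\omega(CY)^{-1}$ and $\Pi_2V=I$, as well as

$$CV=\omega I,\qquad TY=VZ,\qquad TV=V(I-R_2). \tag{2.5}$$

If $T\xi=\xi$, then $\xi=Vu$ for some $u$ with $R_2u=0$, so $\xi=0$. Hence $F_2$ is well defined. The splitting does not depend on $a$, $b$ or $\psi$.

The next theorem shows that the free variables supply a momentum term. Let $w_*=b+Cx_*+Dy_*$ and $t_*=w_*-\omega y_*$, and put

$$\bar y^{(k)}=y^{(k)}-y_*,\qquad v_k=\bar y^{(k)}-\frac{w^{(k)}-w_*}{\omega},$$

$$\hat\psi(v)=\frac{\psi(t_*-\omega v)-\psi(t_*)}{\omega},\qquad\Phi(v)=\tfrac12\big(v+U\hat\psi(v)\big).$$

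The map $\hat\psi$ is admissible and $\hat\psi(0)=0$.

**Theorem 2.1** *For every admissible $\psi$ and $k\ge2$, Method 2.1 satisfies*

$$v_{k+1}=v_k+(1-\delta)(v_k-v_{k-1})-\big(\Phi(v_k)-\Phi(v_{k-1})\big)-\gamma\Phi(v_k). \tag{2.6}$$

**Proof.** Let $\xi^{(k)}=x^{(k)}+A^{-1}(By^{(k)}+a)$. Then $w^{(k)}-w_*=M\bar y^{(k)}+C\xi^{(k)}$, and the second equation of (1.2) becomes

$$\xi^{(k+1)}=T\big(\xi^{(k)}+Y(\bar y^{(k+1)}-\bar y^{(k)})\big). \tag{2.7}$$

Thus $\xi^{(k)}=Vu^{(k)}$ for some $u^{(k)}$ when $k\ge1$. Write $\partial$ for the forward difference in $k$, and let $\pi(v)=(v+\hat\psi(v))/2$. For $k\ge1$, equations (1.2), (2.5) and (2.7) give

$$(\partial+R_1)\bar y=R_1\pi(v),\qquad(\partial+R_2)u=Z\,\partial\bar y,\qquad v=(I-N)\bar y-u. \tag{2.8}$$

All matrices in (2.8) commute. Since $R_2(I-N)=\gamma R_1^{-1}Q(I-N)=-\gamma UR_1^{-1}$, the last two equations yield

$$(\partial+R_2)v=-\big((1+\gamma)\partial+\gamma\big)UR_1^{-1}\bar y .$$

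Apply $\partial+R_1$, and use Lemma 2.3 and $Qv+U\pi(v)=\Phi(v)$. The result is $\partial^2v+\delta\,\partial v+((1+\gamma)\partial+\gamma)\Phi(v)=0$, which is (2.6). $\square$

**Remark 2.1** For arbitrary $n$ and $B$, choose $\vartheta>0$ with $D\succ\vartheta^2I$. Replace $A,B,D,a$ by

$$\begin{pmatrix}A&0\\0&I_{2m}\end{pmatrix},\qquad\begin{pmatrix}B\\\vartheta I_m\\0\end{pmatrix},\qquad D-\vartheta^2I,\qquad\begin{pmatrix}a\\0\end{pmatrix},$$

keeping $C=-B^T$. This preserves $M$, $q$ and the original components of the solution, and it meets the requirements of Method 2.1. Lemmas 2.2 and 2.3 concern only $M$ and $L$, so Theorems 2.1 and 3.1 hold for the enlarged problem with the same proofs.

**Remark 2.2** The matrices $F_1,F_2$ are dense in general, but (2.6) can be run without them, for any $n$ and $B$. For $\psi=|\cdot|$, in the unshifted variable $v=y-w/\omega$, the residual is

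$$\Phi(v)=\max(v,0)-(\omega I+M)^{-1}(\omega|v|-q).$$

Each step thus needs one solve with the fixed matrix $\begin{pmatrix}A&B\\C&D+\omega I\end{pmatrix}$, and $y_*$ is the positive part of the limit.

## 3 Convergence analysis

In general $\Phi$ is not a gradient, so the usual analysis of momentum does not apply. We compare $\Phi$ with

$$g(v)=\tfrac12\big(v+\theta U_0\hat\psi(v)\big).$$

**Lemma 3.1** *There is a differentiable convex function $f$ such that every $v$ has a point $\hat v$ with*

$$g(v)=\nabla f(\hat v),\qquad\|\hat v-v\|\le\kappa\|g(v)\| .$$

*Moreover, there is a function $\mathcal F$ such that, for all $v,v'$,*

$$\mathcal F(v')-\mathcal F(v)\le\langle g(v'),v'-v\rangle+\kappa\|g(v)\|\,\|g(v')-g(v)\|, \tag{3.1}$$

$$-\kappa\|g(v)\|^2\le\mathcal F(v)\le\langle g(v),v\rangle . \tag{3.2}$$

**Proof.** Put $y=(v+\theta\hat\psi(v))/2$ and $t=(v-\theta\hat\psi(v))/2$. Then $v=y+t$ and $g(v)=Py+P't$.

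Since $\theta<1$, the maps $v_i\mapsto y_i$ and $v_i\mapsto t_i$ are increasing bi-Lipschitz bijections of $\mathbb R$ that fix $0$. Hence there are separable, strongly convex $C^1$ functions $h,\tilde h$, vanishing at $0$, such that $t=\nabla h(y)$ and $y=\nabla\tilde h(t)$ for all $v$. Define

$$f(u)=\tilde h(Pu)+h(P'u).$$

Let $\hat t$ minimize $\tilde h-\langle y,\cdot\rangle$ over $L$. Then $\nabla\tilde h(\hat t)-\nabla\tilde h(t)\perp L$. By separability, this vector equals $\Lambda(\hat t-t)$ for a positive diagonal $\Lambda$. Lemma 2.1 gives $\|\hat t-t\|\le\chi\|P't\|$. Likewise, the minimizer $\hat y$ of $h-\langle t,\cdot\rangle$ over $L^\perp$ satisfies $\nabla h(\hat y)-t\perp L^\perp$ and $\|\hat y-y\|\le\chi\|Py\|$.

For $\hat v=\hat t+\hat y$ we obtain

$$\nabla f(\hat v)=P\nabla\tilde h(\hat t)+P'\nabla h(\hat y)=Py+P't=g(v),$$

$$\|\hat v-v\|\le\chi(\|Py\|+\|P't\|)\le\kappa\|g(v)\| .$$

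Now set $\mathcal F(v)=f(\hat v)+\langle g(v),v-\hat v\rangle$. Convexity gives $f(\hat v')-f(\hat v)\le\langle g(v'),\hat v'-\hat v\rangle$, and so

$$\mathcal F(v')-\mathcal F(v)\le\langle g(v'),v'-v\rangle+\langle g(v')-g(v),v-\hat v\rangle .$$

This proves (3.1). Since $g(0)=0$ and $\mathcal F(0)=0$, setting one of the two points to $0$ gives (3.2). $\square$

**Lemma 3.2** *If $v_0,v_1,\dots$ satisfy (2.6) for all $k\ge1$, then*

$$\|v_k\|\le\frac5\delta\,\rho_0^{\,k}\,(\|v_0\|+\|v_1\|).$$

**Proof.** The map $2\Phi-I$ is $\theta$-Lipschitz, which means that

$$\langle\Phi(v')-\Phi(v),v'-v\rangle\ge\|\Phi(v')-\Phi(v)\|^2+\eta\|v'-v\|^2. \tag{3.3}$$

By (2.2), $\Phi-g$ is $\sigma$-Lipschitz with $\sigma=\lambda\eta$, and it vanishes at $0$. Also $\sigma^2=\kappa^2\delta^2\eta\le\delta\eta/4$ and $\sigma\le\delta$.

Let $\beta=1-\delta$, and define

$$d_k=v_{k+1}-v_k,\qquad p_k=d_k+\Phi(v_k)+\delta v_k,\qquad E_k=\|p_k\|^2+\|d_k\|^2+4\gamma\beta\,\mathcal F(v_k).$$

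Fix $k\ge1$. Abbreviate $v=v_k$, $d=d_{k-1}$, $r=\Phi(v_k)$ and $s=\Phi(v_k)-\Phi(v_{k-1})$. By (3.3), $\langle r,v\rangle\ge\eta\|v\|^2$ and $\langle s,d\rangle\ge\|s\|^2$. The definitions and (2.6) give

$$d_k=\beta d-s-\gamma r,\qquad p_{k-1}=\beta d-s+r+\delta v,\qquad p_k=p_{k-1}-\gamma r. \tag{3.4}$$

*Decrease of $E_k$.* Since $\beta\ge3/4$, we have $\|\beta d-s\|^2\le(1-\delta)\|d\|^2-\frac12\|s\|^2$. Expanding the squares with (3.4) gives

$$E_k-E_{k-1}\le-\delta\|d\|^2-\tfrac12\|s\|^2-(2\gamma-2\gamma^2)\|r\|^2+4\gamma\langle r,s\rangle-2\gamma\delta\langle r,v\rangle+4\gamma\beta X, \tag{3.5}$$

where $X=\mathcal F(v_k)-\mathcal F(v_{k-1})-\langle r,d\rangle$.

Put $\ell=\|s\|+\sigma\|d\|$. Then $\|g(v_k)-g(v_{k-1})\|\le\ell$ and $\|g(v_{k-1})\|\le\|r\|+\sigma\|v\|+\ell$. By (3.1),

$$X\le\sigma\|v\|\|d\|+\kappa\big(\|r\|+\sigma\|v\|+\ell\big)\ell .$$

Young's inequality gives

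$$4\gamma\sigma\|v\|\|d\|\le\tfrac\delta4\|d\|^2+\tfrac{16\gamma^2\sigma^2}{\delta}\|v\|^2=\tfrac\delta4\|d\|^2+\tfrac{\gamma\delta\eta}{10}\|v\|^2$$

and

$$\begin{aligned}4\gamma\kappa\big(\|r\|+\sigma\|v\|+\ell\big)\ell&\le\tfrac\gamma4\big(\|r\|+\sigma\|v\|\big)^2+20\gamma\kappa^2\ell^2\\&\le\tfrac\gamma2\|r\|^2+\tfrac{\gamma\delta\eta}8\|v\|^2+\tfrac14\|s\|^2+\tfrac\delta4\|d\|^2 .\end{aligned}$$

Consequently

$$4\gamma\beta X\le\tfrac\delta2\|d\|^2+\tfrac14\|s\|^2+\tfrac\gamma2\|r\|^2+\gamma\delta\langle r,v\rangle .$$

In addition, $4\gamma\langle r,s\rangle\le\frac\gamma4\|r\|^2+\frac1{10}\|s\|^2$ and $2\gamma^2\le\gamma/4$. Substituting into (3.5), we get

$$E_{k-1}-E_k\ge\tfrac\delta2\|d\|^2+\tfrac3{20}\|s\|^2+\gamma\|r\|^2+\gamma\delta\langle r,v\rangle . \tag{3.6}$$

*Upper bound for $E_k$.* By (3.2), $\mathcal F(v)\le\langle r,v\rangle+\sigma\|v\|^2\le2\lambda^2\langle r,v\rangle$. By (2.4), $\delta^2\|v\|^2\le160\gamma\lambda^2\langle r,v\rangle$. Hence (3.4) gives

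$$E_k\le7\big(\|d\|^2+\|s\|^2+\|r\|^2\big)+648\gamma\lambda^2\langle r,v\rangle .$$

Since $7\tau\le\min\{\delta/2,\,3/20,\,\gamma\}$, comparison with (3.6) yields $(1+\tau)E_k\le E_{k-1}$.

*Lower bound for $E_k$.* We have

$$\|p_k\|^2+\|d_k\|^2\ge\tfrac12\|r+\delta v\|^2\ge\tfrac12\big(\|r\|^2+\delta^2\|v\|^2\big).$$

By (3.2),

$$4\gamma\beta\mathcal F(v)\ge-8\gamma\kappa\big(\|r\|^2+\sigma^2\|v\|^2\big)\ge-\tfrac1{20}\big(\|r\|^2+\delta^2\|v\|^2\big).$$

Thus $E_k\ge\delta^2\|v_k\|^2/4$. Finally, $\Phi$ and $g$ are nonexpansive, so $E_0\le6(\|v_0\|+\|v_1\|)^2$. The assertion follows. $\square$

**Theorem 3.1** *Assume (1.3), $\operatorname{rank}B=m$ and $n\ge2m$. There are positive constants $c,\varepsilon_0,\Gamma_0,\nu$, depending only on $A_0,B,D$, such that for $0<\varepsilon\le\varepsilon_0$ Method 2.1 satisfies*

$$\|z^{(k)}-z_*\|\le\Gamma_0\,\varepsilon^{-\nu}\big(1-c\,\varepsilon^{1/4}\big)^k\|z^{(0)}-z_*\|$$

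*for every admissible $\psi$, all $a,b$, all $z^{(0)}$ and all $k$.*

**Proof.** Call a quantity *moderate* if it is bounded by a constant times a fixed power of $1/\varepsilon$. The numbers $\omega,1/\delta,1/\tau$ are moderate. So are the norms of $Y$, $(CY)^{-1}$, $N$ and $R_1^{-1}$, and hence those of $V$, $Z$ and $T$. By (1.2) and (2.7), one step of the method has a moderate Lipschitz constant.

Apply Lemma 3.2 to $v_1,v_2,\dots$, as Theorem 2.1 allows. It shows that $\|v_k\|$ is at most a moderate multiple of $\rho_0^k\|z^{(0)}-z_*\|$.

Lemma 2.3 gives $\|I-R_i\|\le\rho_0-\tau$. Hence (2.8) implies, for $k\ge1$,

$$\|\bar y^{(k+1)}\|\le(\rho_0-\tau)\|\bar y^{(k)}\|+2\|v_k\|,$$

$$\|u^{(k+1)}\|\le(\rho_0-\tau)\|u^{(k)}\|+\|Z\|\,\|\bar y^{(k+1)}-\bar y^{(k)}\| .$$

A nonnegative sequence with $\alpha_{k+1}\le(\rho_0-\tau)\alpha_k+\Gamma\rho_0^k$ satisfies $\alpha_k\le(\alpha_1/\rho_0+\Gamma/\tau)\rho_0^k$. The bound on $v_k$ therefore passes, with moderate factors, to $\bar y^{(k)}$, to $u^{(k)}$, and to $x^{(k)}-x_*=Vu^{(k)}-Y\bar y^{(k)}$.

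Finally, $\rho_0\le1-\tau/3$ and $\tau=\sqrt\eta/(648\kappa\lambda)$, where $\eta\ge c_1\sqrt\varepsilon/4$. $\square$

Thus $O(\varepsilon^{-1/4}\log(1/(\varepsilon\zeta)))$ iterations reduce the error by a factor $\zeta\in(0,1/2]$.

## 4 Lower bounds

In this section the splitting is arbitrary, and nothing is assumed about $n$ or $\operatorname{rank}B$. Let

$$K_*=\inf_\Omega\frac{\lambda_{\max}(\Omega^{-1}M)}{\lambda_{\min}(\Omega^{-1}M)},$$

where $\Omega$ ranges over the positive diagonal matrices.

**Lemma 4.1** *In the degenerate case $K_*=O(1)$. Otherwise $K_*=\Theta(1/\varepsilon)$, and $M_{ii}(M^{-1})_{ii}\ge c_2/\varepsilon$ for some index $i$ and constant $c_2>0$.*

**Proof.** By (2.3), $M$ lies between two positive constant multiples of $I+\varepsilon^{-1}P$. This gives $K_*=O(1/\varepsilon)$, and $K_*=O(1)$ if $P$ is diagonal. Otherwise $0<P_{ii}<1$ for some $i$. Then $M_{ii}$ and $(M^{-1})_{ii}$ are at least constant multiples of $P_{ii}/\varepsilon$ and $1-P_{ii}$. Their product is invariant under diagonal scaling, so it is at most $K_*$. $\square$

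Suppose that $\psi$ has derivative $I-2\Lambda$ at $w-\Omega y$, with $\Lambda$ diagonal. The Jacobian of one step of (1.2) is then

$$J(\Lambda)=I-\begin{pmatrix}F_2&B\\0&\frac12(\Omega+F_1)\end{pmatrix}^{-1}\begin{pmatrix}A&B\\\Lambda C&\Lambda D+(I-\Lambda)\Omega\end{pmatrix}. \tag{4.1}$$

Every $t\in\mathbb R^m$ equals $w_*-\Omega y_*$ for suitable data. Indeed, take $x_*=0$, $\Omega y_*=(\psi(t)-t)/2$, $w_*=(\psi(t)+t)/2$, $a=-By_*$ and $b=w_*-Dy_*$. Differentiating (2.1) at $z_*$ gives $\|J(\Lambda)^k\|\le\Gamma\rho^k$. So convergence with factor $\rho$ implies

$$\operatorname{spr}J(\Lambda)\le\rho\quad\text{whenever } I-2\Lambda=\psi'(t)\text{ for some } t, \tag{4.2}$$

where $\operatorname{spr}$ denotes the spectral radius.

Write $J_s=J(sI)=(1-s)J_0+sJ_1$. If $My=\alpha\Omega y$, then $z=(-A^{-1}By,y)$ satisfies

$$(I-J_1)z=\alpha(I-J_0)z. \tag{4.3}$$

Call $\rho\in(0,1)$ a *contraction factor* of a splitting if, for $\psi=|\cdot|$, some norm satisfies $\|z^{(1)}-z_*\|_\diamond\le\rho\|z^{(0)}-z_*\|_\diamond$ for all $a,b,z^{(0)}$.

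**Theorem 4.1** *Under (1.3), the infimum of the contraction factors of all splittings is $(\sqrt{K_*}-1)/(\sqrt{K_*}+1)$.*

**Proof.** A contraction factor $\rho$ gives $\|J_0\|_\diamond,\|J_1\|_\diamond\le\rho$. By (4.3), every eigenvalue of $\Omega^{-1}M$ then lies between $(1-\rho)/(1+\rho)$ and its reciprocal. This proves the lower bound.

Conversely, take $F_1=M$ and $F_2=A$, which gives the classical modulus method. For the errors $\bar x,\bar y$, put $\xi=\bar x+A^{-1}B\bar y$ and $p=\Omega^{-1/2}(\Omega+M)\bar y$. One step yields $\xi'=0$ and

$$\|p'\|\le\|U\|\|p\|+2\|\Omega^{-1/2}C\|\|\xi\| .$$

Every $\rho\in(\|U\|,1)$ is therefore a contraction factor in the norm $\|p\|+c'\|\xi\|$, for $c'$ large. The infimum of $\|U\|$ over $\Omega$ is the stated number. $\square$

The convergence theorems of [1] majorize the error by a nonnegative matrix that does not depend on $a,b$. A weighted maximum norm turns such a bound into a contraction factor arbitrarily close to the spectral radius of that matrix. In the nondegenerate case, no choice of splitting lets these theorems certify more than $1-\rho=O(\sqrt\varepsilon)$.

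Next let $\psi_\mu(t)_i=\sqrt{t_i^2+\mu^2}$, the standard smoothing of the absolute value [18]. It is admissible and differs from $|\cdot|$ by at most $\mu$ in each component.

**Theorem 4.2** *Assume (1.3).*

(i) *If a splitting converges with factor $\rho$ for $\psi_\mu$, for some $\mu>0$, then*

$$\rho\ge\frac{K_*^{1/4}-1}{K_*^{1/4}+1}.$$

(ii) *If a splitting converges with factor $\rho$ for $|\cdot|$, then for every $i$*

$$\Big(\frac{1+\rho}{1-\rho}\Big)^{2(n+m)}\ge M_{ii}(M^{-1})_{ii}.$$

**Proof.** (i) The derivative of $\sqrt{t^2+\mu^2}$ takes every value in $(-1,1)$. By (4.2) and continuity, $\operatorname{spr}J_s\le\rho$ for $0\le s\le1$. Thus

$$H(\zeta)=(I-\zeta J_0)^{-1}(I-\zeta J_1)$$

is holomorphic for $|\zeta|<1/\rho$. For $t\ge0$, the matrix

$$H(\zeta)+tI=(1+t)(I-\zeta J_0)^{-1}(I-\zeta J_{1/(1+t)})$$

is nonsingular. So the spectrum of $H(\zeta)$ avoids $(-\infty,0]$.

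The function $\varphi(\alpha)=(\sqrt\alpha-1)/(\sqrt\alpha+1)$ maps $\mathbb C\setminus(-\infty,0]$ into the unit disc. By the holomorphic functional calculus, $G(\zeta)=\varphi(H(\zeta))$ is holomorphic, with $\operatorname{spr}G(\zeta)<1$ and $G(0)=0$. For each $j\ge1$, the function $\operatorname{tr}G(\zeta)^j$ is bounded by $n+m$ and vanishes to order at least $j$ at $0$. The Schwarz lemma gives $|\operatorname{tr}G(1)^j|\le(n+m)\rho^j$. Therefore

$$\operatorname{spr}G(1)=\limsup_{j\to\infty}|\operatorname{tr}G(1)^j|^{1/j}\le\rho .$$

By (4.3), every eigenvalue $\alpha$ of $\Omega^{-1}M$ is an eigenvalue of $H(1)$, so $|\varphi(\alpha)|\le\rho$. It follows that $K_*\le((1+\rho)/(1-\rho))^4$.

(ii) For $S\subseteq[m]=\{1,\dots,m\}$, let $\Lambda_S$ be the diagonal indicator matrix of $S$, and let $\Delta_S=|\det(I-J(\Lambda_S))|$. By (4.2),

$$(1-\rho)^{n+m}\le\Delta_S\le(1+\rho)^{n+m}.$$

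By (4.1), $\Delta_S$ equals $\det M_{SS}\prod_{j\notin S}\Omega_{jj}$ times a factor independent of $S$. Hence

$$M_{ii}(M^{-1})_{ii}=\frac{\Delta_{\{i\}}\,\Delta_{[m]\setminus\{i\}}}{\Delta_\emptyset\,\Delta_{[m]}},$$

and the bound follows. $\square$

Combining these results with Theorem 3.1 and Lemma 4.1 gives the following.

**Corollary 4.1** *Let (1.3) be nondegenerate, with $\operatorname{rank}B=m$ and $n\ge2m$. As $\varepsilon\to0$, the supremum of $1-\rho$ over all splittings is:*

(i) *of exact order $\varepsilon^{1/2}$ for contraction factors;*

(ii) *of exact order $\varepsilon^{1/4}$ for convergence factors with $\psi_\mu$, uniformly in $\mu>0$;*

(iii) *at least of order $\varepsilon^{1/4}$, and at most of order $\varepsilon^{1/(2n+2m)}$, for convergence factors with $|\cdot|$.*

For all $n$ and $B$, Lemma 4.1 and Theorems 4.1 and 4.2(ii) also show that the original TMS method admits a factor independent of $\varepsilon$ exactly in the degenerate case.

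**Example 4.1** Take $B$, $C$ and $D$ from Example 4.1 of [1], on a $p\times p$ grid with $p\ge2$ and a fixed nonnegative shift in $D$. Thus

$$B=\begin{pmatrix}I\otimes F\\F\otimes I\end{pmatrix},\qquad F=\operatorname{tridiag}(-1,1,0).$$

Let $A_0$ consist of two copies of the five-point Laplacian with Neumann boundary conditions. Then $n=2m=2p^2$ and $\operatorname{rank}B=m$, so no variables need to be added.

Let $\mathbf 1$ be the all-ones vector and $e_p$ the last coordinate vector of $\mathbb R^p$. Since $F^T\mathbf 1=e_p$, we have $L=\operatorname{span}\{\mathbf 1\otimes e_p,\ e_p\otimes\mathbf 1\}$. This plane involves $2p-1\ge3$ coordinates, so the problem is nondegenerate. Corollary 4.1 applies for each fixed $p$.

## 5 Conclusion

For the nondegenerate problems (1.3), no splitting makes the TMS method insensitive to the near singularity of $A$, and contraction estimates cannot go beyond $1-\Theta(\varepsilon^{1/2})$. With $\operatorname{rank}B=m$ and $n\ge2m$, the method nevertheless reaches $1-c\varepsilon^{1/4}$ globally. This exponent is optimal once the absolute value is smoothed, however slightly.

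The constant $c$ is not optimized. It involves the scaled projection constant of $L$, which can be large, so we claim no fourth-root bound that is uniform over all matrices of a given condition number. Whether $1/4$ is also optimal without smoothing remains open, as does the existence of sparse splittings that attain it.

## References

[1] C.-X. Li, S.-L. Wu, A two-step matrix splitting method for the mixed linear complementarity problem, manuscript.

[2] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[3] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl., 17 (2010) 917-933.

[4] S.-L. Wu, C.-X. Li, A class of new modulus-based matrix splitting methods for linear complementarity problem, Optim. Lett., 16 (2022) 1427-1443.

[5] W.M.G. van Bokhoven, Piecewise-Linear Modelling and Analysis, Ph.D. thesis, Eindhoven, 1981.

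[6] J.-L. Dong, M.-Q. Jiang, A modified modulus method for symmetric positive-definite linear complementarity problems, Numer. Linear Algebra Appl., 16 (2009) 129-143.

[7] P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas-Rachford splitting and ADMM, IEEE Trans. Automat. Control, 62 (2017) 532-544.

[8] L. Briceño-Arias, F. Roldán, Optimal leveraging of smoothness and strong convexity for Peaceman-Rachford splitting, arXiv:2601.12190, 2026.

[9] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A.B. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929, 2026.

[10] P. Patrinos, L. Stella, A. Bemporad, Douglas-Rachford splitting: complexity estimates and accelerated variants, Proc. 53rd IEEE Conference on Decision and Control, 2014.

[11] R.Y. Zhang, J.K. White, GMRES-accelerated ADMM for quadratic objectives, SIAM J. Optim., 28 (2018) 3025-3056.

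[12] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl., 112 (1989) 189-193.

[13] M.J. Todd, A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res., 38 (1990) 1006-1018.

[14] R. Cole, C. Hertrich, Y. Tao, L.A. Végh, A first order method for linear programming parameterized by circuit imbalance, Proc. IPCO, 2024.

[15] H. Attouch, Z. Chbani, J. Fadili, H. Riahi, First-order optimization algorithms via inertial systems with Hessian driven damping, Math. Program., 193 (2022) 113-155.

[16] A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, Internat. J. Control, 32 (1980) 1-16.

[17] V. Ugrinovskii, I.R. Petersen, I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, Automatica, 155 (2023) 111129.

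[18] B. Chen, P.T. Harker, A non-interior-point continuation method for linear complementarity problems, SIAM J. Matrix Anal. Appl., 14 (1993) 1168-1190.
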